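\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\Sp}{\mathbb S}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cV}{\mathcal V}
\newcommand{\hR}{\hat{\mathcal R}_n}
\newcommand{\tO}{\tilde O}
\newcommand{\tx}{\tilde x}
\newcommand{\ta}{\tilde a}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Gradient Descent for Two-layer Neural Networks Suffers from the Curse of Dimensionality at Every Width and Every Training Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A lower bound is established for the generalization error of gradient descent on two-layer ReLU networks, under conventional scaling, with zero initial output weights and both layers trained. No relation is assumed between the width $m$, the sample size $n$ and the training time $t$. For every width there is an input distribution on the sphere in $\RR^d$ for which the worst-case error over the unit ball of the Barron space is at least $n^{-O(d^{-1/3})}$, even with optimal stopping. The samples are independent, the labels are noiseless and the gradients are exact. Hence no scaling regime of $(m,n,t)$ reproduces the distribution-free, dimension-independent rate given by explicit regularization. This answers, in the worst-case sense, a question left open by E, Ma and Wu. The main step is a description of the whole trajectory of an under-parametrized network in which a few neurons leave the kernel regime.
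\end{abstract}

\section{Introduction}

The appeal of two-layer networks in high dimension rests on the Barron space. If the target belongs to this space and the path norm of the network is controlled explicitly, then the generalization error decays like a fixed power of $n$, whatever the dimension and the input distribution \cite{bach,apriori}. Kernel methods have no such guarantee \cite{barron}. Networks are often trained without explicit control, so one would like to know whether gradient descent (GD) supplies it.

E, Ma and Wu \cite{emw} gave a negative answer for very wide networks. They showed that GD then tracks a random feature model and inherits its lower bound of order $n^{-1/d}$. Their argument needs at least $n^6$ neurons. They left open whether some other scaling of $m$, $n$ and $t$ does better. Later experiments made this plausible: narrower networks depart from the random feature model late in training, and for simple targets they then generalize well \cite{quench}.

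In this paper we show that no scaling gives a dimension-independent rate on the Barron ball (Theorem \ref{thm:main}).

The difficult case is $m\ll n$. One can choose a target that is nearly orthogonal to all the initial features. But the random feature model cannot fit the sample, so a residual persists, and it pushes the neurons for an unlimited time. We must exclude that one of them eventually finds the target. To do so, we add input coordinates that reveal the label at scale $n^{-1/2}$. The geometry is arranged so that only a bounded number of neurons can exploit them. These neurons grow exponentially and fit the sample by a linear function of slope nearly $\sqrt n$. Training then stops, before any other neuron has moved by $n^{-1/2}$. While the slope is small the network underfits. Once it is large, the network errs on rare inputs that are absent from the sample.

The distribution is built for the purpose and depends on $m$ and $n$. The error is that of the untruncated network, as in \cite{emw}. Section \ref{sec:conclusion} discusses these restrictions.

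\subsection{Related work}

The closest result is Theorem 3.4 of \cite{emw}, together with the remark that follows it. Our treatment of wide networks is a version of the lazy training argument \cite{du,lazy,oymak}, and we claim no novelty for that method. Wojtowytsch and E \cite{we} proved that mean-field training can be slow in high dimension. Their targets are Lipschitz functions outside the Barron space.

Oscillating ridge functions are standard hard targets \cite{shamir}. The lower bounds of \cite{shamir,goel} allow adversarial errors in the gradients and limit the number of steps. They do not cover exact GD on a fixed sample. Barzilai and Shamir \cite{bs} avoid such errors. They treat online SGD over a finite horizon, and their bound for periodic targets uses the correlation loss, for which the neurons do not interact.

Failure for all times was known for certain other initializations: zero biases \cite{hs} and small initial weights \cite{bf}. Vardi and Shamir \cite{vs} showed that GD with the square loss need not minimize the norm, already for one neuron.

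Several ideas in our construction are borrowed. Rare inputs of high leverage appear in lower bounds for least squares \cite{vz}. The preference of networks for an easy feature is documented in \cite{shah}. The exponential growth and the conservation law of linear networks go back to \cite{saxe,ach}.

\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms of a matrix, and $\|\cdot\|_\rho$ for the norm of $L^2(\rho)$. The uniform distribution on $\Sp^{d-1}$ is $\pi_0$.

\subsection{Problem setup}

The inputs $x_1,\dots,x_n$ are independent samples from a distribution $\rho$ on $\Sp^{d-1}$. With $\sigma(t)=\max(t,0)$, the model and the empirical risk are
\[
f(x;\Theta)=\sum_{k=1}^m a_k\sigma(b_k\cdot x),\qquad
\hR(\Theta)=\frac1{2n}\sum_{i=1}^n\big(f(x_i;\Theta)-f^*(x_i)\big)^2 .
\]
The Barron norm of $f^*$ is the least total variation of a signed measure $\nu$ on $\Sp^{d-1}$ with $f^*(x)=\int\sigma(b\cdot x)\,d\nu(b)$. Its unit ball is $\cB_1$.

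\paragraph{Gradient descent.} We study the dynamics $\dot\Theta_t=-\nabla\hR(\Theta_t)$. A solution is an absolutely continuous curve that satisfies this equation almost everywhere, with any values in $[0,1]$ used for $\sigma'(0)$. Our results apply to every solution. Along a solution, $\frac{d}{dt}\hR=-|\dot\Theta|^2$ and $|b_k|^2-a_k^2$ is constant. Consequently, while $|\dot\Theta|^2\ge\lambda\hR$, the risk decays at rate $\lambda$, and the length travelled after time $t$ is at most $2(\hR(\Theta_t)/\lambda)^{1/2}$.

\paragraph{Initialization.} The $b_k(0)$ are independent samples from $\pi_0$, and $a_k(0)=0$. This is the case $\beta=0$ of \cite{emw}. It is the one used there and in \cite{quench} to compare networks with random features numerically.

\subsection{The main result}

\begin{theorem}\label{thm:main}
There are absolute constants $c_0,d_0$ such that the following holds for $d\ge d_0$, $\delta\in(0,1)$ and $n\ge n_0(d,\delta)$. Say that GD \emph{fails} on $f^*$ if every solution satisfies
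\[
\inf_{t\ge0}\|f(\cdot;\Theta_t)-f^*\|_\rho\ \ge\ n^{-c_0/d^{1/3}} .
\]
For every width $m\ge1$ there is a distribution $\rho$ on $\Sp^{d-1}$ with two properties.
\begin{enumerate}
\item[(i)] With probability at least $1-\delta$ over the sample and the initialization, GD fails on some $f^*\in\cB_1$. This target depends on the initialization but not on the sample.
\item[(ii)] There is a fixed $f^*\in\cB_1$ on which GD fails with probability at least $n^{-3/d}$. In particular,
\[
\EE\,\inf_{t\ge0}\|f(\cdot;\Theta_t)-f^*\|_\rho\ \ge\ n^{-(c_0+3)/d^{1/3}} .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Part (i) has the order of quantifiers used in \cite{emw}, and part (ii) bounds the usual worst-case expected error. For comparison, let $m\ge\sqrt n$ and minimize $\hR$ subject to $\sum_k|a_k||b_k|\le1$. The standard approximation and Rademacher estimates \cite{bach,apriori} give error $O(n^{-1/4})$ in both senses, for every $d$ and every $\rho$, without truncation.
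\end{remark}

\subsection{Parameters and target functions}

Put $l=\lceil(d+1)/4\rceil$ and $D=d-1-2l$, so that $2l\ge D+2$ and $D\ge(d-6)/2$. Put
\[
\kappa=D^{-1/3},\qquad P=n^{\kappa},\qquad \eta=P^{-N},\qquad \gamma=n^{-1/2},\qquad \mu=\gamma\eta .
\]
The constants $C$ and $O(\cdot)$ depend only on $d$ and $\delta$. We write $X\lesssim Y$, or $X=\tO(Y)$, for a bound by $P^jY$, where $j$ is an absolute constant \emph{that does not depend on $N$}. The absolute constant $N$ is much larger than all these exponents, so that $\tO(\eta)\le P^{-10}$. We then take $d_0$ so large that $\gamma\le\eta^{10}$ and $n^{200/D}\le P$. Finally $n$ is large. Thus $C$, powers of $\log n$ and $n^{100/D}$ are all $\lesssim1$.

Let $\tau$ be uniform on $\Omega=\{\tau\in\RR^D:\frac12\le|\tau|\le1\}$. Let $w_1,\dots,w_l$ be independent $\mathcal N(0,q^2I_D)$ vectors with $q=P^{102}$, and set
\[
F(\tau)=\big(\cos(w_j\cdot\tau),\ \sin(w_j\cdot\tau)\big)_{j\le l}\in\RR^{2l}.
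\]
The frequencies stay random until the last step. With probability $1-o(1)$ all of them satisfy $|w_j|\le P^{103}$, which we assume. If $w$ is $w_j$, $2w_j$ or $w_j\pm w_{j'}$ with $j\ne j'$, its density is at most $Cq^{-D}$. Plancherel's theorem then gives, for fixed $\psi$,
\begin{equation}\label{eq:planch}
\EE_w\big|\EE_\tau[\psi(\tau)e^{iw\cdot\tau}]\big|^2\le n^{-1}\,\EE_\tau|\psi|^2 .
\end{equation}

\begin{lemma}\label{lem:target}
Let $1/P\le h\le1$ and $\alpha\in\Sp^{2l-1}$. There is $f^*_\alpha\in\cB_1$, depending only on the first $D+1$ coordinates, such that $f^*_\alpha(h,\tau,u)=\eta\,\alpha\cdot F(\tau)$ for all $\tau\in\Omega$ and $u\in\RR^{2l}$.
\end{lemma}
\begin{proof}
The function $\alpha\cdot F$ is a sum of $l$ functions $G(\hat w\cdot\tau)$ with $|\hat w|=1$ and $\|G\|_{C^2}\lesssim1$. On $[-1,1]$,
\[
G(t)=G(-1)+G'(-1)\sigma(t+1)+\int_{-1}^1G''(r)\sigma(t-r)\,dr .
\]
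Each $\sigma(\hat w\cdot\tau-r)$ is a neuron with weight $(-r/h,\hat w,0)$, and the constant $1$ is a neuron with weight $(1/h,0,0)$. After multiplication by $\eta$, the total variation is $\tO(\eta)\le1$.
\end{proof}

\begin{lemma}\label{lem:gram}
Let $x_1,\dots,x_{n'}\in\Sp^{d'-1}$, where $n'\le n$, $d'\le d$ and $|x_i\cdot x_j|\le1-P^{-1/2}$ for $i\neq j$. Let $b_1,\dots,b_m$ be independent and uniform on $\Sp^{d'-1}$. Define $G_{ij}=x_i\cdot x_j$ and
\[
G^{(a)}_{ij}=\sum_k\sigma(b_k\cdot x_i)\sigma(b_k\cdot x_j),\qquad
G^{(b)}_{ij}=\sum_k\sigma'(b_k\cdot x_i)\sigma'(b_k\cdot x_j)\,G_{ij}.
\]
With probability $1-o(1)$ we have $mI+mG+G^{(b)}\lesssim G^{(a)}+n'I$ as quadratic forms.
\end{lemma}

Appendix \ref{app:gram} contains the proof. We apply the lemma to the directions of the points $(h,\tau_i)$, where $n^{-1/D}\le h\le1$ and the $\tau_i$ are at most $n$ independent copies of $\tau$. With probability $1-o(1)$ all $|\tau_i-\tau_j|\ge n^{-3/D}$. The sines of the angles are then at least $n^{-4/D}/2$, so the hypothesis holds.

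\section{Analysis of the over-parametrized case}

Take $h=1$ and $f^*=f^*_{e_1}$. Let $\rho_1$ be the law of $(1,\tau,0)/\sqrt{1+|\tau|^2}$, and let $\rho=\eta^4\rho_1+(1-\eta^4)\delta_{e_d}$. Note that $f^*(e_d)=0$.

\begin{theorem}\label{thm:over}
If $m\ge\eta^2n$, then $\inf_t\|f(\cdot;\Theta_t)-f^*\|_\rho\ge\eta^3/4$ with probability $1-o(1)$.
\end{theorem}
\begin{proof}
Each event below has probability $1-o(1)$. The sample has $n'\le2\eta^4n\le2\eta^2m$ distinct points. By Lemma \ref{lem:gram}, the initial feature matrix at these points has least singular value $\gtrsim\sqrt m$. This persists while $|\Theta-\Theta_0|\le1$, because the matrix changes by at most $\sqrt{n'}$. Each point has empirical weight at least $1/n$, so $|\dot\Theta|^2\gtrsim(m/n)\hR$ in this ball. Since $\hR(\Theta_0)\le\eta^2n'/n$, the trajectory never leaves the ball, and
\[
|\Theta_t-\Theta_0|\lesssim\eta\sqrt{n'/m}\qquad\text{for all }t .
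\]
By \eqref{eq:planch} and Markov's inequality, $\sum_k\ip{\sigma(b_k(0)\cdot x)}{f^*}_{\rho_1}^2\lesssim\eta^2m/n$ and $\|f^*\|^2_{\rho_1}\ge\eta^2/8$. Hence
\[
|\ip{f(\cdot;\Theta_t)}{f^*}_{\rho_1}|\lesssim|\Theta_t-\Theta_0|\Big(\eta\sqrt{m/n}+\eta|\Theta_t-\Theta_0|\Big)\lesssim\eta^4 .
\]
It follows that $\|f(\cdot;\Theta_t)-f^*\|_{\rho_1}\ge\eta/4$.
\end{proof}

\section{Analysis of the under-parametrized case}\label{sec:under}

In this section $\eta^{-2}\le m\le\eta^2n$, so that $\gamma\sqrt m\le\eta$. Let $h=(K/m)^{1/D}$, with a constant $K=K(d,\delta)$ chosen in Lemma \ref{lem:init}. Put
\[
z=(h,\tau),\qquad \tx=(z,\gamma F(\tau))\in\RR^d .
\]
Let $\rho_1$ be the law of $\tx/|\tx|$, and let
\[
\rho=\Big(1-\frac1{n\log n}\Big)\rho_1+\frac1{n\log n}\,\pi_0 .
\]
With probability $1-o(1)$ every sample comes from $\rho_1$. We condition on this event, and write $\tau_i,z_i,\tx_i$ for the samples.

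By homogeneity we may evaluate all functions at $\tx$ and use the inner product
\[
\ip{\phi}{\psi}=\frac1n\sum_{i=1}^n|\tx_i|^{-2}\phi_i\psi_i ,
\]
with norm $\|\cdot\|$. A star denotes an adjoint for this inner product. Its population version is the inner product of $L^2(\rho_1)$. Since $|F|^2=l$, the weights $|\tx_i|^{-2}\in[\frac13,4]$ do not depend on the frequencies.

\subsection{Properties of the initialization}

Split the \emph{initial} weights as $b_k(0)=(\bar b_k,c_k)$, where $\bar b_k=(b_{k0},b_k')\in\RR\times\RR^D$ and $c_k\in\RR^{2l}$. Let
\[
r_k=\frac{|b'_k|}{h|b_{k0}|},\qquad \mathcal I=\{k:r_k>1\},\qquad S=\{k:r_k<1,\ b_{k0}>0\}.
\]
The kink of a neuron in $\mathcal I$ cuts through the data. A neuron in $S$ is linear on the data, and the remaining neurons are inactive.

For the neurons in $S$, let $A(t)\in\RR^S$ be the output weights. Let $V(t)=(W(t),\Gamma(t))$ be the matrix with rows $b_k(t)$, split into its first $D+1$ and last $2l$ columns. From now on $a$ denotes $(a_k)_{k\in\mathcal I}$.

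\begin{lemma}\label{lem:init}
For suitable $K$ and $C$, the following hold with probability at least $1-\delta/4$.
\begin{enumerate}
\item[(a)] No $r_k$ is within $1/C$ of $1$, and $\sum_{k\in\mathcal I}r_k^{-2D}\le C$. At most $C$ neurons have $r_k<1$, and these satisfy $|b_{k0}|,|c_k|\ge1/C$. Also $|S|\ge2l$ and $\sigma_{\min}(W(0))\ge h/C$. All norms $|b_k'|$, and all angles between the lines $\RR b_k'$, are at least $n^{-4/D}$.
\item[(b)] $\sigma_{\min}(\Gamma(0))\ge1/C$.
\end{enumerate}
\end{lemma}

Let $\Psi_k=1\{\bar b_k\cdot z>0\}$. We use the linear maps $Zv=v\cdot z$ and $Fs=s\cdot F(\tau)$, and
\[
\Phi_0a=\sum_{k\in\mathcal I}a_k\Psi_k\,\bar b_k\cdot z,\qquad
\Phi a=\sum_{k\in\mathcal I}a_k\Psi_k\,b_k(0)\cdot\tx,\qquad
J\beta=\sum_{k\in\mathcal I}\Psi_k\,\beta_k\cdot z ,
\]
where $\beta_k\in\RR^{D+1}$. Note that $\|\Phi\|\le C\sqrt m$ and $\|\Phi-\Phi_0\|\le C\gamma\sqrt m\le C\eta$. Let $\cV$ be the sum of the ranges of $\Phi_0$ and $Z$.

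The next two lemmas hold on the event of Lemma \ref{lem:init}(a), outside an event of probability $o(1)$. These events do not involve the directions of the vectors $c_k$, $k\in S$.

\begin{lemma}\label{lem:static}
The following hold, parts (a) and (b) for both the empirical and the population inner product.
\begin{enumerate}
\item[(a)] $|a|+|v|\lesssim\big\|\sum_{k\in\mathcal I}a_k|\bar b_k\cdot z|+Zv\big\|$. Hence $|a|+|v|/\sqrt m\lesssim\|\Phi_0a+Zv\|$.
\item[(b)] $|F^*\phi|\lesssim\gamma\sqrt m\,\|\phi\|$ for $\phi\in\cV$. Also $F^*F=\lambda_0I+\tO(\gamma)$, where $\lambda_0=\frac12\|1\|^2\in[\frac16,2]$.
\item[(c)] $J=\Phi_0T_1+T_2$ and $\sqrt m\,Z=\Phi_0T_3+T_4$, with $\|T_j\|\lesssim1$. The maps $T_j$ depend only on the $\tau_i$ and the $\bar b_k$.
\item[(d)] The matrix $\mathsf N_{ik}=1\{|\bar b_k\cdot z_i|\le(\sqrt l+2)\gamma\}$, $k\in\mathcal I$, has row and column sums $\lesssim\sqrt n$. Hence $\|\mathsf Na\|\lesssim|a|$.
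\end{enumerate}
\end{lemma}

Euclidean estimates are too weak for our purpose, since they would allow the motion of all $m$ neurons to concentrate on one of them. We need coordinatewise estimates. Let $\|\cdot\|_t$ be the $L^2$ norm in time over $[0,t]$. For curves $a$ in $\RR^{\mathcal I}$ and $e$ in $\RR^n$, define the seminorm
\[
\cH(a,e)=\max_{k\in\mathcal I,\ i\le n}\max\Big\{\|a_k\|_t,\ \|\ip{e}{\Psi_kz}\|_t,\ \gamma\|e_i\|_t\Big\}.
\]
It satisfies $C^{-1}\gamma\|e\|_t\le\cH(a,e)\le C(\|a\|_t+\|e\|_t)$. The next lemma describes the random feature dynamics under arbitrary inputs.

\begin{lemma}\label{lem:linear}
Let $\ta,v,s$ be absolutely continuous on $[0,t]$, with $\ta(0)=0$, $v(0)=0$ and $\sup|s|+\|\dot s\|_t\le1$. Suppose that
\begin{equation}\label{eq:linear}
e=\Phi\ta+Zv-Fs+e',\qquad \dot{\ta}=-\Phi^*e+f' .
\end{equation}
Put $g=Z^*e$ and $\cE=\|e'\|_t+\|f'\|_t$. Then, simultaneously for all $t$ and all such curves:
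\begin{enumerate}
\item[(a)] $\cH(\ta,e)\lesssim\|g\|_t+\gamma\|s\|_t+\cE$.
\item[(b)] $\int_0^tg\cdot v\ge-\tO(\sqrt m)\,(\gamma\|s\|_t+\cE)\,\|g\|_t$.
\item[(c)] There is a curve $g'$ with $\|g'\|_t\lesssim\eta\gamma\|s\|_t+\gamma+\cE$ and $\int_0^{t'}(g-g')\cdot\dot v\ge0$ for all $t'\le t$.
\end{enumerate}
\end{lemma}

These three lemmas are proved in Appendices \ref{app:init}--\ref{app:linear}. Given their conclusions, the following result is deterministic.

\begin{theorem}\label{thm:under}
Assume the conclusions of Lemmas \ref{lem:init}(a), \ref{lem:static} and \ref{lem:linear}. Let the unit vector $\alpha$ satisfy
\begin{equation}\label{eq:alpha}
|\Gamma(0)\alpha|\ge1/C,\qquad |W(0)^T\Gamma(0)\alpha|\le h/\log^4n .
\end{equation}
Then GD with target $f^*_\alpha$ converges to a network with zero empirical risk and Barron norm at least $\eta\sqrt n/8$. Moreover, $\|f(\cdot;\Theta_t)-f^*_\alpha\|_\rho\ge\eta^2$ for all $t\ge0$.
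\end{theorem}

\subsection{Gradient descent up to the exit time}

Let $\zeta=h/\log^3n$ and $T=\mu^{-1}\log^2n$. Consider the region
\begin{equation}\label{eq:I1}
|b_k-b_k(0)|\le\gamma\quad(k\in\mathcal I),\qquad \|W-W(0)\|\le\zeta,\qquad \gamma\|\Gamma\|\le\zeta .
\end{equation}
The neurons with $r_k<1$ have $|\bar b_k\cdot z|\ge h/C$ for all $\tau\in\Omega$. So the inactive ones never move, and in the region \eqref{eq:I1} those in $S$ are active on the whole support of $\rho_1$. There the residual $e=f-f^*_\alpha$ is
\[
e=f_{\mathcal I}+Zv-Fs,\qquad f_{\mathcal I}=\sum_{k\in\mathcal I}a_k\sigma(b_k\cdot\tx),\quad v=W^TA,\quad s=\eta\alpha-\gamma\Gamma^TA .
\]
With $g=Z^*e$ and $g_u=\gamma F^*e$, the neurons in $S$ obey
\begin{equation}\label{eq:S}
\dot A=-Wg-\Gamma g_u,\qquad \dot W=-Ag^T,\qquad \dot\Gamma=-Ag_u^T .
\end{equation}
In particular $VV^T=AA^T+V(0)V(0)^T$, and so $\|\Gamma\|\le C+|A|$.

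\begin{lemma}\label{lem:point}
In the region \eqref{eq:I1}, for both inner products,
\[
|a|+|v|/\sqrt m\lesssim\|e\|,\qquad |s|\le C\|e\|,\qquad F^*e=-\lambda_0s+\tO(\eta)\|e\| .
\]
\end{lemma}
\begin{proof}
Let $\phi=\Phi_0a+Zv$. Pointwise, $|f_{\mathcal I}-\Phi_0a|\le C\gamma\sqrt m|a|$. By Lemma \ref{lem:static}(a), $e=\phi-Fs+\tO(\eta)\|\phi\|$. Lemma \ref{lem:static}(b) then gives $\|\phi\|+|s|\le C\|e\|$, and all three claims follow.
\end{proof}

Along GD the empirical norm $\|e\|$ decreases from an initial value of at most $C\eta$. Therefore
\begin{equation}\label{eq:gu}
|s|\le C\eta,\qquad g_u=-\gamma\lambda_0s+\tO(\eta\mu),\qquad |g_u|\le C\mu .
\end{equation}

We follow the neurons in $S$ in a moving frame. Let
\begin{gather*}
p=\Gamma\alpha,\qquad \nu=p/|p|,\qquad \bar p=|p(0)|,\qquad \vartheta(t)=-\int_0^t\alpha\cdot g_u,\\
A_1=\nu\cdot A,\qquad A_\perp=A-A_1\nu,\qquad W_1=W^T\nu,\qquad Y=|W_1|^2+|A_\perp|^2 .
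\end{gather*}
Let $g_\perp$ and $s_\perp$ be the components of $g_u$ and $s$ orthogonal to $\alpha$. By \eqref{eq:S},
\begin{equation}\label{eq:frame}
\dot p=\dot\vartheta A,\qquad \dot\nu=\dot\vartheta A_\perp/|p|,\qquad \dot A=\dot\vartheta p-Wg-\Gamma g_\perp .
\end{equation}
The exit time $t_0$ is the first time at which equality occurs in \eqref{eq:I1} or in
\begin{equation}\label{eq:I2}
\sqrt Y\le\zeta,\qquad |A_1-\bar p\sinh\vartheta|+\big||p|-\bar p\cosh\vartheta\big|\le\zeta e^{\vartheta}.
\end{equation}
By \eqref{eq:alpha} we have $1/C\le\bar p\le C$ and $\sqrt{Y(0)}\le C\zeta/\log n$. Thus $t_0>0$.

\begin{proposition}\label{prop:exit}
On $[0,\min(t_0,T)]$, the inequalities \eqref{eq:I1} and \eqref{eq:I2} hold with their right-hand sides halved. In particular $t_0>T$.
\end{proposition}

\begin{proof}
Fix $t\le\min(t_0,T)$. All integrals are over $[0,t]$.

\medskip\noindent\emph{Step 1: growth of the neurons in $S$.}
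We have $\alpha\cdot s=\eta-\gamma A_1|p|$. Let $\chi=\gamma\bar p^2e^{2\vartheta}/(4\eta)$, so that $\gamma\le\chi(0)=o(1)$. For $\vartheta\ge-1$, \eqref{eq:gu} and \eqref{eq:I2} give
\begin{equation}\label{eq:theta}
\dot\vartheta=\lambda_0\mu\big(1-\chi+O(\zeta)(1+\chi)\big).
\end{equation}
Thus $\dot\vartheta\ge\mu/C$ whenever $\chi\le\frac12$. Also $\chi$ never exceeds $1+C\zeta$, so that $\dot\vartheta\ge-C\zeta\mu$. Since $\zeta\mu T=o(1)$, we obtain
\begin{equation}\label{eq:thetafacts}
\vartheta(t)\ge C^{-1}\min(1,\mu t),\qquad \int(\dot\vartheta)_-\le1,\qquad \int|\dot\vartheta|e^{-\vartheta}\le C .
\end{equation}
By \eqref{eq:I2},
\begin{equation}\label{eq:sizes}
|p|\ge e^\vartheta/C,\qquad A_1\ge-C,\qquad |A|+\|\Gamma\|\le Ce^\vartheta\le C\sqrt{\eta/\gamma}.
\end{equation}
Let $\Gamma_\perp=\Gamma(I-\alpha\alpha^T)$, so that $s_\perp=-\gamma\Gamma_\perp^TA$. By \eqref{eq:S} and \eqref{eq:gu},
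\[
\frac12\frac{d}{dt}\|\Gamma_\perp\|_F^2=\frac{s_\perp\cdot g_\perp}{\gamma}=-\lambda_0|s_\perp|^2+\tO(\eta^2)|s_\perp|\le\tO(\eta^4).
\]
Hence $\|\Gamma_\perp\|_F^2\lesssim1+\eta^4T\lesssim\eta^3/\gamma$. With \eqref{eq:sizes} this gives $|s_\perp|\lesssim\eta^2$, and therefore
\begin{equation}\label{eq:gperp}
|g_\perp|\lesssim\eta\mu,\qquad \int|g_\perp|\lesssim\eta .
\end{equation}

\medskip\noindent\emph{Step 2: the neurons in $\mathcal I$ solve the linear system.}
Write $\cH=\cH(a,e)$. Let $\Delta_k$ consist of the first $D+1$ coordinates of $b_k-b_k(0)$. By \eqref{eq:I1}, $\sigma'(b_k\cdot\tx_i)$ differs from $\Psi_k(\tau_i)$ only if $\mathsf N_{ik}=1$. So
\begin{equation}\label{eq:expand}
\sigma(b_k\cdot\tx_i)=\Phi_{ik}+\Psi_k(\tau_i)\,\Delta_k\cdot z_i+O(\gamma^2+\gamma\mathsf N_{ik}).
\end{equation}
Put $\beta_k=a_k\Delta_k$ and $\ta=a+T_1\beta$, and define $e'$ and $f'$ by \eqref{eq:linear}. Since $|\beta|\le\gamma|a|$, \eqref{eq:expand} and Lemma \ref{lem:static}(c),(d) give
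\[
\|\ta-a\|_t+\|e'\|_t\lesssim\gamma\|a\|_t\le\gamma\sqrt m\,\cH\le\eta\cH .
\]

To bound $f'$, let $G_k=\ip{e}{\sigma'(b_k\cdot\tx)\tx}$. Then $\dot a_k=-b_k\cdot G_k$ and $\dot b_k=-a_kG_k$. By Lemma \ref{lem:static}(d),
\[
\Big\|\frac1n\sum_i\mathsf N_{ik}|e_i|\Big\|_t\lesssim\frac{\sqrt n}{n}\cdot\frac{\cH}{\gamma}=\cH .
\]
Together with $\gamma\|e\|_t\le C\cH$, this shows that $\|G_k\|_t\lesssim\cH$. By \eqref{eq:expand} it also shows that $\|(\dot a+\Phi^*e)_k\|_t\lesssim\gamma\cH$. Since $a_k^2=|b_k|^2-1\le3\gamma$, we have $|\dot\beta_k|\le C\gamma|G_k|$. Summing over $k$ in $f'=\dot a+\Phi^*e+T_1\dot\beta$ gives $\|f'\|_t\lesssim\eta\cH$.

Lemma \ref{lem:linear} applies, because $|s|\le C\eta$ and $\|\dot s\|_t\le\gamma\sup(|A|+\|\Gamma\|)\|\dot\Theta\|_t=o(1)$. Note that $\gamma\|s\|_t\le C\mu\sqrt T\lesssim\sqrt\mu$. After absorbing the terms $\tO(\eta)\cH$, we get
\begin{equation}\label{eq:H}
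\cH\lesssim\sqrt\mu+\|g\|_t,\qquad \cE+\|g'\|_t\lesssim\eta\big(\sqrt\mu+\|g\|_t\big).
\end{equation}

\medskip\noindent\emph{Step 3: the force $g$ is small.}
By \eqref{eq:S},
\[
\dot v=-(|A|^2I+W^TW)g+\dot\vartheta|p|W_1-W^T\Gamma g_\perp .
\]
Let $\varpi(t)=\min_{t'\le t}e^{-2\vartheta(t')}$. By \eqref{eq:thetafacts} it is comparable to $e^{-2\vartheta(t)}$. It is positive and nonincreasing, so Lemma \ref{lem:linear}(c) and integration by parts give
\begin{equation}\label{eq:weighted}
\int\varpi\,(g-g')\cdot\dot v\ge0 .
\end{equation}
Let $\mathsf m(t)=\min(1,h^2+\mu^2t^2)$. From $\sigma_{\min}(W)\ge h/C$ and \eqref{eq:I2}--\eqref{eq:gperp},
\begin{gather*}
\varpi(|A|^2I+W^TW)\succeq C^{-1}\mathsf mI,\\
\varpi\big|\dot\vartheta|p|W_1-W^T\Gamma g_\perp\big|\le C\zeta\mu,\qquad \varpi|\dot v|\le C(|g|+\mu).
\end{gather*}
Insert these bounds and \eqref{eq:H} into \eqref{eq:weighted}. Since $\mathsf m\ge h^2$, the term $\tO(\eta)\|g\|_t^2$ can be absorbed, which leaves
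\[
\int\mathsf m|g|^2\le C\zeta\mu\int|g|+\tO(\eta\mu).
\]
Also $\int\mathsf m^{-1}\le C\log^2n/(\mu h)$. By the Cauchy--Schwarz inequality,
\[
\Big(\int|g|\Big)^2\le\frac{C}{\log n}\int|g|+\tO(\eta).
\]
Therefore
\begin{equation}\label{eq:g}
\int|g|\le1,\qquad \|g\|_t\lesssim\sqrt\mu,\qquad \cH\lesssim\sqrt\mu .
\end{equation}
For $k\in\mathcal I$ we conclude that $|b_k(t)-b_k(0)|\le\|a_k\|_t\|G_k\|_t\lesssim\eta\gamma$. This halves the first bound in \eqref{eq:I1}. The third one is halved by \eqref{eq:sizes}.

\medskip\noindent\emph{Step 4: the neurons in $S$ stay linear.}
We have $v=A_1W_1+W^TA_\perp$ and $\dot W_1=-A_1g+W^T\dot\nu$. Hence \eqref{eq:frame} yields
\[
\frac12\dot Y=-g\cdot v-A_\perp^T\Gamma g_\perp+\frac{\dot\vartheta}{|p|}\Big(W_1\cdot W^TA_\perp-A_1|A_\perp|^2\Big).
\]
We bound the three terms in turn.
\begin{itemize}
\item Lemma \ref{lem:linear}(b), \eqref{eq:H} and \eqref{eq:g} give $\int g\cdot v\ge-\tO(\sqrt m\,\mu)\ge-\tO(\eta^2)$.
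\item The conservation law gives $|\Gamma^TA_\perp|^2\le|A_\perp|^4+|V(0)^TA_\perp|^2\le CY$.
\item By \eqref{eq:sizes}, the last term is at most $C\big(|\dot\vartheta|e^{-\vartheta}+(\dot\vartheta)_-\big)Y$.
\end{itemize}
Gr\"onwall's inequality, with \eqref{eq:thetafacts} and \eqref{eq:gperp}, now gives
\[
\sup\sqrt Y\le C\sqrt{Y(0)}+\tO(\eta)\le C\zeta/\log n .
\]
Next,
\[
\frac{d}{dt}(W-\nu W_1^T)=-A_\perp g^T-\dot\nu W_1^T-\nu\dot\nu^TW .
\]
Since $\int|g|\le1$ and $\int|\dot\nu|\le C\sup\sqrt Y$, we get $\|W-W(0)\|\le C\zeta/\log n$.

Finally, the quantities $X_\pm=|p|\pm A_1$ satisfy $\dot X_\pm=\pm(\dot\vartheta X_\pm+r)$, where
\[
r=\dot\vartheta|A_\perp|^2/|p|-W_1\cdot g-\nu^T\Gamma g_\perp,\qquad \int|r|e^{-\vartheta}\le C\zeta/\log n .
\]
By \eqref{eq:thetafacts}, $\vartheta(t')\le\vartheta(t)+1$ for $t'\le t$. Variation of constants gives $|X_\pm-\bar pe^{\pm\vartheta}|\le C\zeta e^\vartheta/\log n$. All the bounds have been halved.
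\end{proof}

\subsection{Characterization of the whole trajectory}

\begin{proof}[Proof of Theorem \ref{thm:under}]
By \eqref{eq:theta}, $\chi$ reaches $\frac12$ within time $C\mu^{-1}\log n$ and stays above it. So $|A|^2\ge\eta/(C\gamma)$ on $[T/2,T]$. In the region \eqref{eq:I1} we have
\[
\|e\|^2=-a\cdot\dot a+v\cdot g-s\cdot g_u/\gamma .
\]
Lemma \ref{lem:point} turns this into $\|e\|\le\tO(1)|\dot a|+C(|g|+|g_u|)/\gamma$. Wherever also $|A|^2\ge\eta/(C\gamma)$, it follows that
\begin{equation}\label{eq:PL}
|\dot\Theta|^2\ge|\dot a|^2+|A|^2(|g|^2+|g_u|^2)\ge C^{-1}\mu\,\hR .
\end{equation}
Thus $\hR(\Theta_T)\le\exp(-C^{-1}\log^2n)$. By Proposition \ref{prop:exit}, both \eqref{eq:I1} and \eqref{eq:PL} persist after time $T$ while $|\Theta-\Theta_T|\le\gamma/2$. The length travelled during that period is at most $C(\hR(\Theta_T)/\mu)^{1/2}<\gamma/2$. Hence \eqref{eq:I1} holds for all $t\ge0$, and $\Theta_t$ converges to a point where $\hR=0$.

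Now fix any $t$. If $|s|\ge\eta/2$, the population version of Lemma \ref{lem:point} gives $\|f-f^*_\alpha\|_{\rho_1}\ge\eta/C$, which suffices.

If $|s|<\eta/2$, then $|\Gamma^TA|\ge\eta\sqrt n/2$. On the other hand, $|\sum_{k\in\mathcal I}a_kb_k|\le2\sqrt m|a|\lesssim\eta^2\sqrt n$. So the vector $L=\sum_{k=1}^ma_kb_k$ has $|L|\ge\eta\sqrt n/4$. Since $f(x)-f(-x)=L\cdot x$ and $|f^*_\alpha|\le1$ on the sphere,
\[
\|f-f^*_\alpha\|_\rho\ge\frac{\|f\|_{\pi_0}-1}{\sqrt{n\log n}}\ge\frac{|L|/(2\sqrt d)-1}{\sqrt{n\log n}}\ge\eta^2 .
\]
The limit has $s=0$, so its Barron norm is at least $\sup_{\Sp^{d-1}}|f|\ge|L|/2$.
\end{proof}

\subsection{Curse of dimensionality at every width}

\begin{proof}[Proof of Theorem \ref{thm:main}]
It suffices to bound the error below by $\eta^6$, which is at least $n^{-c_0/d^{1/3}}$ for an absolute $c_0$.

\emph{Case $m\le\eta^{-2}$.} Let $\rho$ be uniform on a great circle, and let $f^*=\int\sigma(b\cdot x)\,d\rho(b)$. This function equals $1/\pi$ on the circle. Any network has at most $2m$ kinks there, so on some arc of length $3/m$ it is a combination of $\cos\phi$ and $\sin\phi$. On the middle third of this arc, the expression
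\[
f(\phi-\tfrac1m)+f(\phi+\tfrac1m)-2\cos(\tfrac1m)f(\phi)
\]
vanishes. For $f^*$ it is at least $m^{-2}/C$. So every network has error at least $m^{-5/2}/C\ge\eta^6$.

\emph{Case $m\ge\eta^2n$.} By Fubini's theorem we can fix the frequencies so that Theorem \ref{thm:over} holds with probability $1-o(1)$. This gives (i) and (ii).

\emph{Case $\eta^{-2}\le m\le\eta^2n$.} Fix the frequencies so that all the events required in this section hold together with probability at least $1-\delta/2$.

The matrix $W(0)^T\Gamma(0)$ has $D+1$ rows and $2l\ge D+2$ columns. Let $\alpha$ be a unit vector in its kernel. By Lemma \ref{lem:init}(b) it satisfies \eqref{eq:alpha}, and Theorem \ref{thm:under} gives (i).

For (ii), take $\alpha=e_1$ and condition on everything except the directions of $c_k$, $k\in S$. With probability at least $\frac12$, the hypotheses of Theorem \ref{thm:under} other than \eqref{eq:alpha} hold. Since $|c_k|\ge1/C$, the vector $\Gamma(0)e_1\in\RR^S$ then has a density bounded below on a ball of radius $1/C$ about the origin. The first column of $W(0)$ has norm at most $C$, the other $D$ columns have norm at most $Ch$, and $|S|>D+1$. Hence \eqref{eq:alpha}, with a suitable $C$, has conditional probability at least
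\[
C^{-1}h(\log n)^{-4(D+1)}\ge2n^{-3/d}. \qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Under conventional scaling, tuning the width and the stopping time does not replace explicit regularization on the Barron space. For wide networks the cause is the one identified in \cite{emw}: the features do not move. In the under-parametrized example some features move a long way, and GD reaches a global minimum of the empirical risk. It selects an interpolant of Barron norm $n^{1/2-O(d^{-1/3})}$ or more, although the target has norm at most one.

Theorem \ref{thm:main} is a worst-case statement. It does not prevent GD from outperforming kernel methods on particular targets or distributions. It also leaves several questions open.
\begin{enumerate}
\item In Section \ref{sec:under}, the error at late times comes from large outputs on a component of mass $1/(n\log n)$. Truncating the output would remove it. We have not proved a bound at all widths for truncated networks, or for $\rho=\pi_0$.
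\item The distribution depends on the width, so a width selected from the data is not covered. For a fixed target in the under-parametrized case, we obtain failure only with probability $n^{-3/d}$.
\item We assumed $a(0)=0$. Nonzero initial output weights and the mean-field scaling are not treated.
\item The exponent $d^{-1/3}$ comes from the limited independence in Lemma \ref{lem:phases}. We expect that $d^{-1}$ is the true order.
\end{enumerate}

\appendix

\section{Proof of Lemma \ref{lem:gram}}\label{app:gram}

We use the following form of the matrix Bernstein inequality \cite{tropp}. Let $M$ be a sum of independent positive semidefinite matrices of size at most $n$ and norm at most $R$. Then with probability $1-O(1/n)$,
\begin{equation}\label{eq:bernstein}
\tfrac12\EE M-CR(\log n)I\preceq M\preceq\tfrac32\EE M+CR(\log n)I .
\end{equation}
It follows from the usual form after conjugation by $(\EE M+2CR(\log n)I)^{-1/2}$.

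Write $\frac1{2\pi}\big(\sqrt{1-t^2}+(\pi-\arccos t)t\big)=\sum_j\alpha_jt^j$. Then $\alpha_j\ge0$, $\alpha_1=\frac14$, $\sum_jj\alpha_j=\frac12$, and $\alpha_j\ge j^{-5/2}/C$ for even $j\ge2$. In terms of Hadamard powers, the arc-cosine formulas \cite{cho} read
\[
\EE G^{(a)}=\frac m{d'}\sum_j\alpha_jG^{\circ j},\qquad \EE G^{(b)}=m\sum_jj\alpha_jG^{\circ j}.
\]
All $G^{\circ j}$ are positive semidefinite. For $j\ge P$ their off-diagonal entries are at most $1/(2n)$ in absolute value, so $\frac12I\preceq G^{\circ j}\preceq2I$. Splitting the sums at $j=P$ gives $mI+mG+\EE G^{(b)}\lesssim\EE G^{(a)}$. Now apply \eqref{eq:bernstein} with $R=n'$ to $G^{(a)}$ and $G^{(b)}$.

\section{Proof of Lemma \ref{lem:init}}\label{app:init}

The ratio $|b'_k|/|b_{k0}|$ has density $C_Dt^{D-1}(1+t^2)^{-(D+1)/2}$. So the points $r_k$ have intensity at most $C_DKr^{D-1}dr$. As $h=o(1)$, the intensity is at least half of this on $[0,1]$. The number $|S|$ is binomial, and we choose $K\ge1$ so that $|S|\ge2l$ with probability $1-\delta/20$. For large $C$, Markov's inequality gives the claims about the $r_k$.

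The pair $(|\bar b_k|,c_k)$ is independent of the direction of $\bar b_k$, and its law depends only on $d$. Almost surely both entries are nonzero, and $2l$ independent copies of $c_k$ are linearly independent. This gives the bounds on $|b_{k0}|$, $|c_k|$ and $\Gamma(0)$, with probability as close to one as we wish.

The rows of $W(0)$ are $b_{k0}(1,h\xi_k)$. Given $S$, the $\xi_k$ are independent and have density at most $C$ on the unit ball. This gives the bound on $W(0)$ in the same way.

Finally, $|b'_k|\le r$ has probability at most $Cr^D$, and two given lines form an angle of at most $r$ with probability at most $Cr^{D-1}$. Take $r=n^{-4/D}$ and use a union bound.

\section{Proof of Lemma \ref{lem:static}}\label{app:static}

We first show that the phases $\varphi_{ij}=w_j\cdot\tau_i$ look independent to polynomials of low degree.

\begin{lemma}\label{lem:phases}
With probability $1-o(1)$ over the $\tau_i$, the following holds. Let $H$ be a trigonometric polynomial in $(\varphi_{ij})$ of total degree at most $100/\kappa^2$. Then $\EE_wH$ differs from the mean of $H$ under independent uniform phases by at most $e^{-P}\sup|H|$.
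\end{lemma}
\begin{proof}
There are at most $(2n+1)^{100/\kappa^2}$ nonzero vectors $\mathbf k\in\mathbb Z^n$ with $\|\mathbf k\|_1\le100/\kappa^2$. For each of them, $|\sum_i\mathbf k_i\tau_i|\le P^{-101}$ has probability at most $2P^{-101D}=2n^{-101/\kappa^2}$. If none of these events occurs, every nonconstant monomial of $H$ has expectation at most $e^{-P^2/2}$. There are at most $n^C$ monomials, and their coefficients are at most $\sup|H|$.
\end{proof}

\paragraph{Part (a).} Let $\phi(\tau)=\sum_ka_k\phi_k(\tau)+v\cdot z$, where $\phi_k=|hb_{k0}+b_k'\cdot\tau|$. Let $\hat b_k=b_k'/|b_k'|$. We start with the population norm.

The kink of $\phi_k$ is at distance $1/r_k$ from the origin. It contains a point $t_k$ of norm $\max(\frac34,1/r_k)$, and a ball of radius $1/C$ about $t_k$ lies in $\Omega$. Fix a smooth radial bump $\psi\ge0$ of this radius. Put $\Lambda=n^{6/D}$ and
\[
\psi_k(\tau)=\psi(\tau-t_k)\,e^{i\Lambda\hat b_k\cdot(\tau-t_k)}.
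\]
If $\bar\psi$ is the one-dimensional marginal of $\psi$, then
\[
\int\psi_k\phi_k=|b'_k|\int\bar\psi(t)|t|e^{i\Lambda t}dt=-2|b_k'|\bar\psi(0)\Lambda^{-2}(1+o(1)).
\]
For $j\ne k$, the function $\phi_j$ is constant along a direction in which the phase of $\psi_k$ has derivative at least $n^{2/D}/2$. Integrating by parts $2D$ times gives $|\int\psi_k\phi_j|\le Cn^{-4}$. The same bound holds for $\int\psi_kz$ and $\int\psi_k\overline{\psi_j}$. In particular, the Gram matrix of the $\psi_k$ has norm at most $C$. Testing $\phi$ against all the $\psi_k$ gives
\begin{equation}\label{eq:coefa}
|a|\le n^{17/D}\big(\|\phi\|+n^{-3}(|a|+|v|)\big).
\end{equation}

To recover $v=(v_0,v')$, let now $\psi$ be smooth, even or odd, and supported in $\{0.9\le|\tau|\le1\}$. For $\theta\in[0.6,1]$ put $L_\theta\phi=\int\psi(\tau)\phi(\theta\tau)d\tau$, so that $|L_\theta\phi|\le C\|\phi\|$. We have
\[
L_\theta\phi_k=\theta|b_k'|\,H_k\Big(\pm\frac1{\theta r_k}\Big),\qquad H_k(t)=\int\psi(\tau)|t+\hat b_k\cdot\tau|\,d\tau .
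\]
The functions $H_k$ are uniformly smooth and have the parity of $\psi$. By Taylor's formula, $L_\theta\phi_k$ is, up to $O(r_k^{-D})$, a combination of the powers $\theta^{1-j}$ with $j<D$ of that parity.

If $\psi$ is even with integral one, these powers are odd, while $L_\theta(v\cdot z)=hv_0$. If $\psi$ is odd with $\int\psi\,\tau=e_i$, these powers are even, while $L_\theta(v\cdot z)=\theta v'_i$. Distinct powers are linearly independent. So in each case a fixed finite combination of the $L_\theta$ removes the unwanted powers and keeps the coordinate of $v$. Thus
\[
h|v|\le C\|\phi\|+C\sum_k|a_k|r_k^{-D}\le C(\|\phi\|+|a|).
\]
With \eqref{eq:coefa}, this proves the first bound for the population norm.

It follows that $\sup|\phi|^2\lesssim m\|\phi\|^2$ on $\cV$. Apply \eqref{eq:bernstein} in an orthonormal basis of $\cV$, with $R\lesssim m/n\le\eta^2$. This shows that the two norms are equivalent on $\cV$. The second bound follows from $\sigma(t)=(|t|+t)/2$.

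\paragraph{Part (b).} The space $\cV$ has dimension at most $m+d$ and does not depend on the frequencies. For a fixed unit vector $\psi$ we have $\EE_w|F^*\psi|^2\le C/n$. Each entry of $F^*F-\lambda_0I$ also has second moment at most $C/n$. Both facts follow from \eqref{eq:planch} in the population case, and from Lemma \ref{lem:phases} in the empirical case. Sum over an orthonormal basis of $\cV$ and use Markov's inequality.

\paragraph{Part (c).} Apply Lemma \ref{lem:gram} to the points $z_i/|z_i|$ and the weights $\bar b_k/|\bar b_k|$. Evaluate the quadratic forms at the vector $(|z_i||\tx_i|^{-2}e_i/n)_i$. Since $|\bar b_k|\gtrsim1$ and at most $C$ neurons lie outside $\mathcal I$, we obtain
\[
|J^*e|^2+m|Z^*e|^2\lesssim|\Phi_0^*e|^2+\|e\|^2\qquad\text{for all }e .
\]
So $J^*e$ and $\sqrt mZ^*e$ are linear functions of $(\Phi_0^*e,e)$ of norm $\lesssim1$. Taking adjoints gives the factorizations.

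\paragraph{Part (d).} Given $\bar b_k$, the event $\mathsf N_{ik}=1$ has probability at most $C\gamma/|b_k'|\lesssim\gamma$. Given $z_i$, it has probability at most $C\gamma$. Chernoff's bound gives the row and column sums, and Schur's test gives the norm.

\section{Proof of Lemma \ref{lem:linear}}\label{app:linear}

Let $Q_0$ be the orthogonal projection onto the complement of the range of $Z$. Let $B$ have rows $b_k(0)$, $k\in\mathcal I$, and let $X\xi=\xi\cdot\tx$. Define the even part of the features by
\[
\Phi_e=\Phi-\tfrac12XB^T .
\]
It is unchanged when any $b_k(0)$ is replaced by $-b_k(0)$. We consider three pairs $(U,Q)$:
\[
(\Phi,I),\qquad (Q_0\Phi,Q_0),\qquad (U_e,Q_0)\quad\text{with }U_e=Q_0\Phi_e .
\]
In each case $U=Q(\Phi_0+E)$ with $E_{ik}=\gamma\theta_{ik}\,c_k\cdot F(\tau_i)$, where $\theta_{ik}$ is $\Psi_k(\tau_i)$ or $\Psi_k(\tau_i)-\frac12$. Since $\|E\|\le C\eta$, Lemma \ref{lem:static}(a) gives
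\begin{equation}\label{eq:coercive}
|a|\lesssim\|Ua\|,\qquad \|\Phi_ea\|\lesssim\|U_ea\|,\qquad |v|\lesssim\|Zv\| .
\end{equation}
For the middle bound, write $U_ea=\Phi_ea+Zv$ and use $|v|\lesssim\|U_ea\|$. These bounds hold for all values of the phases and of the $c_k$.

Suppose that $\dot x=-U^*(Ux+e')+f'$ and $x(0)=0$. Integrating $\frac{d}{dt}|x|^2$ and using \eqref{eq:coercive} gives
\begin{equation}\label{eq:energy}
\|x\|_t+\|Ux\|_t\lesssim\|e'\|_t+\|f'\|_t .
\end{equation}

\subsection*{Resolvent estimates}

For $\omega\in\RR$ let $R=(i\omega+U^*U)^{-1}$. Then $\|R\|+\|UR\|\lesssim1$ and $\|URU^*\|\le1$. For a coordinate $F_j$ of $F$, put
\[
\mathsf a(\omega)=RU^*F_j,\qquad \mathsf e(\omega)=U\mathsf a(\omega)-QF_j .
\]

\begin{lemma}\label{lem:resolvent}
Take $O(n)$ vectors $\xi\in\RR^{\mathcal I}$ and $\psi\in\RR^n$ of norm $\lesssim1$ that depend only on the $\tau_i$ and the $\bar b_k$. With probability $1-o(1)$, for all of them and all $\omega$,
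\begin{equation}\label{eq:res1}
|\xi\cdot\mathsf a(\omega)|+|\ip{\psi}{\mathsf e(\omega)}|\lesssim\gamma .
\end{equation}
If $U=U_e$ and the family is unchanged by sign changes of the $\bar b_k$, then also
\begin{equation}\label{eq:res2}
|\xi^TRB|+|\psi^*URB|\lesssim1 .
\end{equation}
\end{lemma}

\begin{proof}
Condition on the $\tau_i$ and $\bar b_k$. The $c_k$ are then independent and uniform on spheres of radius at most one. Fix $\omega$, and let $H$ be $\xi\cdot\mathsf a$ or $\ip{\psi}{\mathsf e}$.

First replace the phases by independent uniform ones. Differentiating $i\omega\mathsf a=-U^*\mathsf e$ with respect to $(\varphi,c)$ gives
\[
d\mathsf a=-R\big(U^*\epsilon+dU^*\mathsf e\big),\qquad d\mathsf e=U\,d\mathsf a+\epsilon,\qquad \epsilon=dU\,\mathsf a-Q\,dF_j .
\]
We have $\|dF_j\|\le C\gamma|d\varphi|$. Bounding by the Hilbert--Schmidt norm and using $m\le n$, we also have $\|dU\|\le C\gamma(|d\varphi|+|dc|)$. So $H$ has Lipschitz constant $\lesssim\gamma$. The map $(\varphi,c)\mapsto(\varphi+\pi,-c)$ preserves $U$ and the measure, and it reverses the sign of $H$. So $H$ has mean zero. On a product of spheres of radius at most one, a centered $1$-Lipschitz function has $L^r$ norm at most $C\sqrt r$, by tensorization of the logarithmic Sobolev inequality \cite{ledoux}. With $r=2\lceil11/\kappa\rceil$ we get $\|H\|_{L^r}\lesssim\gamma$.

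We now pass to the true phases. Let $M=\Phi_0^*Q\Phi_0$. Then
\[
\|M^{-1/2}(U^*U-M)M^{-1/2}\|\lesssim\eta,\qquad \|M(i\omega+M)^{-1}\|\le1,\qquad \|UM^{-1/2}\|\le2 .
\]
Expand $R$ in its Neumann series about $(i\omega+M)^{-1}$ and keep $\lceil1/\kappa\rceil$ terms. This gives a trigonometric polynomial $H'$ of degree at most $4/\kappa$ in the phases, with $|H-H'|\le\gamma$ everywhere. The degree of $|H'|^r$ is at most $100/\kappa^2$. By Lemma \ref{lem:phases}, $\|H\|_{L^r}\lesssim\gamma$ holds for the true phases too. By Markov's inequality, $|H|\lesssim\gamma$ outside an event of probability $P^{-r}\le n^{-22}$.

For \eqref{eq:res2}, condition instead on everything except the signs of the $b_k(0)$, $k\in\mathcal I$. This fixes $U_e$ and the family. Each coordinate of the two vectors is then a sum of independent signs whose coefficient vector has norm $\lesssim1$. Hoeffding's inequality gives the bound, with the same probability.

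All these quantities are $\tO(\sqrt m)$-Lipschitz in $\omega$. For $|\omega|\ge n^2$ they are within $\tO(m/n^2)$ of their limits at infinity. A union bound over a grid of spacing $1/n$ in $[-n^2,n^2]$ finishes the proof.
\end{proof}

We apply both estimates to the functionals that define $\cH$, together with $\ip{\cdot}{(1-\Psi_k)z}$, which makes the family invariant under sign changes. We also apply \eqref{eq:res1} to the columns of $Z$, $\Phi_0^*Z/\sqrt m$, $T_3$ and $T_4$.

\subsection*{Decomposition of the solution}

Let $Q$ be $I$ or $Q_0$, and let $U=Q\Phi$. With zero initial values, define
\begin{align*}
e^1&=Ua^1-QFs, & \dot a^1&=-U^*e^1,\\
e^2&=Ua^2+Qe', & \dot a^2&=-U^*e^2+f' .
\end{align*}
Put $a^3=\ta-a^1-a^2$ and $e^3=e-e^1-e^2$. Then $\dot a^3=-\Phi^*e^3$.

Extend $s$ by zero outside $[0,t]$. The first system is stable, and its transfer functions are $\mathsf a$ and $\mathsf e$. So Plancherel's theorem in time, \eqref{eq:res1} and \eqref{eq:energy} give
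\begin{equation}\label{eq:parts}
\cH(a^1,e^1)\lesssim\gamma\|s\|_t,\qquad \|a^1\|_t\lesssim\|s\|_t,\qquad \|a^2\|_t+\|e^2\|_t\lesssim\cE .
\end{equation}

\paragraph{Part (a).} Take $Q=Q_0$. By \eqref{eq:parts} it suffices to show that $\cH(a^3,e^3)\lesssim\|g\|_t$. Here $e^3=Ua^3+\ell$, where $\ell=Z(Z^*Z)^{-1}g$ and $\|\ell\|\lesssim|g|$. Applying \eqref{eq:energy} with forcing $-\Phi^*\ell$ gives the crude bound
\[
\|a^3\|_t+\|e^3\|_t\lesssim\sqrt m\,\|g\|_t .
\]
Put $s'=-\frac\gamma2\sum_ka^3_kc_k$ and $\tilde g=X^*e^3=(g,\gamma F^*e^3)$. The crude bound gives $\gamma\|s'\|_t+\|\tilde g\|_t\lesssim\|g\|_t$. By the middle bound in \eqref{eq:coercive}, $\Phi_e^*\ell=U_e^*\ell'$ with $\|\ell'\|\lesssim\|\ell\|$. Substituting $\Phi=\Phi_e+\frac12XB^T$, we obtain
\[
e^3=U_ea^3-Q_0Fs'+\ell,\qquad \dot a^3=-U_e^*\big(U_ea^3-Q_0Fs'+\ell'\big)-\tfrac12B\tilde g .
\]
We estimate the responses to $s'$, $\ell'$ and $\tilde g$ by \eqref{eq:res1}, \eqref{eq:energy} and \eqref{eq:res2}, respectively. Each of them, and also $\ell$, contributes $\lesssim\|g\|_t$ to $\cH(a^3,e^3)$.

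\paragraph{Part (b).} Again take $Q=Q_0$. Then $Z^*e^3=g$ and $e^3=\Phi a^3+Z(v+v')$, where
\[
v'=(Z^*Z)^{-1}Z^*\big(\Phi(a^1+a^2)-Fs+e'\big).
\]
Hence $g\cdot(v+v')=\|e^3\|^2+\frac12\frac{d}{dt}|a^3|^2$, whose integral is nonnegative. It remains to show that $\|v'\|_t\lesssim\sqrt m(\gamma\|s\|_t+\cE)$.

For $Z^*\Phi_0a^1$, use \eqref{eq:res1} with the columns of $\Phi_0^*Z/\sqrt m$. For $Z^*(\Phi-\Phi_0)a^1$ and $Z^*(\Phi a^2+e')$, use \eqref{eq:parts}. Finally $\|Z^*F\|\lesssim\gamma$, by letting $\omega\to\infty$ in \eqref{eq:res1} for the pair $(\Phi,I)$.

\paragraph{Part (c).} Take $Q=I$ and $g'=Z^*(e^1+e^2)$. Now $e^3=\Phi a^3+Zv$ vanishes at time zero, and
\[
\frac12\frac{d}{dt}\|e^3\|^2=-|\dot a^3|^2+(g-g')\cdot\dot v .
\]
This proves the integral inequality. By \eqref{eq:parts}, $\|Z^*e^2\|_t\lesssim\cE$.

The transfer function of $Z^*e^1$ is $Z^*\mathsf e(\omega)$, which is $\lesssim\gamma$ for all $\omega$. At low frequencies it is smaller. By Lemma \ref{lem:static}(c),
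\[
\sqrt m\,Z^*\mathsf e=-i\omega T_3^T\mathsf a-(ET_3)^*\mathsf e+T_4^*\mathsf e .
\]
The $c_k$ are centered and conditionally independent, so $\EE_c\|ET_3\|^2\lesssim\gamma^2$. Thus $\|ET_3\|\lesssim\gamma$ with probability $1-o(1)$. With \eqref{eq:res1}, this gives $|Z^*\mathsf e(\omega)|\lesssim\gamma/\sqrt m\le\eta\gamma$ for $|\omega|\le1$.

On $|\omega|\ge1$, integration by parts shows that the Fourier transform of $s1_{[0,t]}$ has $L^2$ norm at most $C(\sup|s|+\|\dot s\|_t)\le C$. Therefore $\|Z^*e^1\|_t\lesssim\eta\gamma\|s\|_t+\gamma$, as required. \qed

\end{document}
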